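# One Voucher at a Time: A Short Proof of the Greedy Guarantee for Peer-Referral Recruitment

Claude

*Autonomous unpublished manuscript*

## Abstract

A peer-referral program must divide a limited stock of vouchers among participants whose ability to recruit is uncertain. Generative Frontier Planning (GFP), due to Kong et al. (2026), does this greedily. Its main theoretical result is that the objective of each round is monotone with diminishing returns, so greedy allocation attains a $1-1/e$ fraction of the optimum. The existing proof averages over referral capacities first and must then show that a ratio of truncated generating functions is monotone. We give a self-contained proof that averages last. Once the capacities are fixed, an extra voucher is either wasted or brings in exactly one recruit, and the resulting formula for its gain shows both properties at once. We recover the full statement, including the factor $1-(1-1/s)^s$ for round budget $s$. The argument also extends to dependent capacities and general monotone submodular value functions.

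## 1 Introduction

Health agencies often reach hidden populations by asking enrolled participants to pass vouchers to their peers (Heckathorn 1997). A voucher given to someone with no further peers to recruit is lost. A successful voucher yields a recruit who can make referrals in the next round. A good allocation must therefore weigh both the number of recruits and their later usefulness.

Pan et al. (2026) showed that greedy allocation is optimal when only the recruits of the current round are counted. Kong et al. (2026) added a learned estimate of the value of the next group of referrers. Their main result, Proposition 2 of their paper, states that the combined objective is monotone with diminishing returns and that greedy allocation is a $(1-1/e)$-approximation.

The obstacle in their proof is the future-value term. After averaging over capacities, they express the gain of a voucher through a quotient of two nonincreasing sequences. The direction in which this quotient moves is not apparent, and determining it takes an auxiliary sequence and a recurrence.

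We avoid the quotient by fixing the random outcome before comparing allocations, a device familiar from influence maximization (Kempe, Kleinberg, and Tardos 2003). The paper makes three contributions:

1. We express the gain of one voucher as the expectation of a quantity that is visibly nonnegative and nonincreasing in the allocation. This identity replaces the ratio analysis and the separate arguments for monotonicity and immediate reward.
2. We deduce the full guarantee by the classical recursion of Nemhauser, Wolsey, and Fisher (1978), which we write out. The complete proof occupies Appendices A.1 and A.2 and invokes no outside result.
3. We show that the guarantee needs neither independent capacities nor the exponential form of the value function.

## 2 Problem Formulation

We work in the model of Kong et al. (2026) and omit the subscripts that denote learned parameters. Throughout, $\mathbb N=\{0,1,2,\dots\}$, vectors are ordered coordinatewise, and $\mathbf e_i$ is the $i$-th unit vector.

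**State and action.** A round begins with a *frontier* of $n\ge1$ participants with covariates $\mathbf x_1,\dots,\mathbf x_n$, and with $r$ vouchers remaining. We fix a round budget $s\in\{0,\dots,r\}$. An allocation is a vector $\mathbf k\in\mathbb N^n$, and it is feasible when $\sum_i k_i=s$.

**Referral dynamics.** The capacities $C_1,\dots,C_n$ are independent random variables in $\mathbb N$. GFP takes them to be Poisson, but we allow any distributions. Participant $i$ recruits
$$N_i(k_i)=\min\{k_i,C_i\}$$
peers, and we write $p_i(\ell)=\mathbb P(C_i\ge\ell)$. Given the capacities, the recruits have independent covariates, with law $G(\cdot\mid\mathbf x_i)$ for those referred by $i$. These covariates form the next frontier, a multiset $\mathcal F'(\mathbf k)$.

**Value function.** GFP scores the next frontier by
$$V(\mathcal F')=\sum_{j=1}^d w_j\Bigl(1-e^{-\sum_{\mathbf y\in\mathcal F'}h_j(\mathbf y)}\Bigr),\tag{1}$$
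with features $h_j\ge0$ and weights $w_j\ge0$. The weights depend on the continuation budget $r-s$, so they are constants here.

The *exact summary* of referrer $i$ for feature $j$ is $\alpha_{ij}=\mathbb E_{\mathbf y\sim G(\cdot\mid\mathbf x_i)}[e^{-h_j(\mathbf y)}]$. When planning, GFP substitutes a network estimate in $(0,1)$. To cover both cases, we let the $\alpha_{ij}$ be arbitrary numbers in $[0,1]$, with $0^0=1$.

**Objective and greedy rule.** Let $\gamma\in(0,1]$ be the discount factor, and put $\tau_{ij}(k)=\mathbb E\bigl[\alpha_{ij}^{\min\{k,C_i\}}\bigr]$. The objective of the round is
$$f_s(\mathbf k)=\sum_{i=1}^n\sum_{\ell=1}^{k_i}p_i(\ell)+\gamma\sum_{j=1}^d w_j\Bigl(1-\prod_{i=1}^n\tau_{ij}(k_i)\Bigr).\tag{2}$$
As in the original analysis, this formula defines $f_s$ on all of $\mathbb N^n$, with the weights held fixed. Note that $f_s(\mathbf 0)=0$.

The gain of a further voucher for participant $i$ is
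$$\Delta_i(\mathbf k)=f_s(\mathbf k+\mathbf e_i)-f_s(\mathbf k).$$
The objective is *monotone* if every gain is nonnegative. It has *diminishing returns* if $\Delta_i(\mathbf k)\ge\Delta_i(\mathbf k')$ for all $i$ and all $\mathbf k\le\mathbf k'$. The greedy rule starts at $\mathbf 0$ and, $s$ times, gives a voucher to a participant of largest gain, breaking ties arbitrarily. We call its output $\mathbf k_{\mathrm{greedy}}$.

## 3 Proposed Method

Section 3.1 locates the work in the existing proof. Section 3.2 computes the gain of a voucher with the capacities fixed, and Section 3.3 derives the guarantee from it. Section 3.4 gives an extension that the main result does not depend on.

### 3.1 Averaged Gains and the Proof Bottleneck

For positive summaries, Kong et al. write the gain as
$$\Delta_i(\mathbf k)=p_i(k_i+1)+\gamma\sum_{j=1}^d w_j\,u_j(\mathbf k)\,\rho_{ij}(k_i),$$
where
$$u_j(\mathbf k)=\prod_{m=1}^n\tau_{mj}(k_m),\qquad \rho_{ij}(k)=1-\frac{\tau_{ij}(k+1)}{\tau_{ij}(k)}.$$
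Their proof then has one central task and one smaller one.

**(C1) Monotonicity of a quotient.** They show that the relative gain $\rho_{ij}$ is nonincreasing or, equivalently, that $\tau_{ij}$ is log-convex. Dropping indices, they derive the recurrence
$$\tau(k+1)=\alpha\tau(k)+D(k),\qquad D(k)=(1-\alpha)\,\mathbb E\bigl[\alpha^C\mathbf 1\{C\le k\}\bigr],$$
and then establish in turn that $D$, $D/\tau$ and $\rho$ are monotone.

**(C2) Overlap with the optimum.** They compare a partial greedy allocation with an optimal one through their coordinatewise maximum. This requires counting, for each participant, the optimal vouchers that greedy has not yet assigned.

Neither task arises below.

### 3.2 Fixed Capacities and the Gain of One Voucher

In place of the average $u_j$, we use the random variable
$$U_j(\mathbf k)=\prod_{m=1}^n\alpha_{mj}^{\,N_m(k_m)}.$$
It has one factor in $[0,1]$ for each recruit, so adding vouchers cannot increase it.

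**Proposition 1 (Gain of one voucher).** *For every $\mathbf k\in\mathbb N^n$ and every participant $i$,*
$$\Delta_i(\mathbf k)=\mathbb E\Bigl[\mathbf 1\{C_i>k_i\}\Bigl(1+\gamma\sum_{j=1}^d w_j(1-\alpha_{ij})\,U_j(\mathbf k)\Bigr)\Bigr].\tag{3}$$

The first factor records whether the voucher is used, and the second is the worth of the resulting recruit. Both are nonnegative, and neither increases as the allocation grows. This removes (C1). The proof is in Appendix A.1.

### 3.3 Diminishing Returns and Greedy Allocation

The next statement is the main result of Kong et al., together with the finite-budget factor that appears in their proof.

**Proposition 2 (Greedy guarantee; Kong et al. 2026).** *The objective $f_s$ is monotone and has diminishing returns on $\mathbb N^n$. If $\mathbf k^\star$ is an optimal feasible allocation, then*
$$f_s(\mathbf k_{\mathrm{greedy}})\ge(1-1/e)\,f_s(\mathbf k^\star).$$
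*For $s\ge1$, the factor $1-1/e$ may be replaced by $1-(1-1/s)^s$.*

The first assertion is read off from Equation (3). For the second, we place all $s$ optimal vouchers on top of the current greedy allocation, which removes (C2). The proof is in Appendix A.2.

### 3.4 Dependent Capacities and General Value Functions

The reasoning behind Equation (3) uses only that a recruit is worth no more when the frontier is larger. Call a function $V$ on finite multisets *monotone submodular* if
$$0\le V(T+\mathbf y)-V(T)\le V(S+\mathbf y)-V(S)\qquad\text{for all }S\subseteq T\text{ and all }\mathbf y,$$
where $S+\mathbf y$ is $S$ with one more copy of $\mathbf y$.

**Proposition 3 (General frontier values).** *Let the capacities have any joint distribution, and let recruit covariates be generated as in Section 2. Let $V$ be bounded, measurable and monotone submodular, with $V(\emptyset)=0$. Then Proposition 2 holds with $f_s$ replaced by*
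$$f(\mathbf k)=\mathbb E\bigl[\,|\mathcal F'(\mathbf k)|+\gamma V(\mathcal F'(\mathbf k))\bigr].$$

Here greedy uses the exact gains of $f$, which need not have a closed form. Thus independence and the exponential in Equation (1) make the gains easy to compute, but the approximation factor does not rely on them. The proof is in Appendix A.3.

## 4 Related Work

**Voucher allocation in peer referral.** Pan et al. (2026) decompose the immediate reward into survival probabilities, which gives the first term of Equation (2). The full objective, the greedy planner and Proposition 2 are due to Kong et al. (2026), whose proof is the only earlier one we know. Neoh et al. (2026) study voucher allocation when capacity distributions are private. We keep the model and algorithm of Kong et al. and change the analysis.

**Budget allocation and influence maximization.** Alon, Gamzu, and Tennenholtz (2012) study budgets that buy independent attempts to influence targets. Soma et al. (2014) give a fast $(1-1/e)$-approximation when successive attempts have nonincreasing success probabilities. Each feature of GFP takes this form on writing $\tau_{ij}(k)=\prod_{\ell<k}(1-\rho_{ij}(\ell))$. The hypothesis to be checked is then exactly (C1), so this reduction retains the hard step. We instead follow Kempe, Kleinberg, and Tardos (2003), who prove submodularity for independent cascades by fixing all coin flips and then averaging. Expectations of submodular functions of random items, as in Proposition 3, are also studied by Asadpour and Nazerzadeh (2016).

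**Greedy allocation under diminishing returns.** The recursion on the optimality gap is due to Nemhauser, Wolsey, and Fisher (1978), and Soma and Yoshida (2018) treat maximization on the integer lattice. Adding the whole optimum to a partial solution is also a known device, which appears as policy concatenation in Golovin and Krause (2011). We claim no novelty for these tools. Our contribution is Equation (3) and the observation that it makes the ratio analysis unnecessary.

## 5 Comparison of Proofs

Table 1 lists what each proof requires.

| Step | Kong et al. (2026) | This paper |
|---|---|---|
| Monotonicity | Separate argument | Equation (3) |
| Diminishing returns of immediate reward | Separate argument | Equation (3) |
| Diminishing returns of future value | Factorization $u_j\rho_{ij}$ and log-convexity of $\tau_{ij}$ | Equation (3) |
| Log-convexity of $\tau_{ij}$ | Positivity, auxiliary sequence, recurrence, comparison of quotients | Not needed |
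| Comparison with the optimum | Coordinatewise maximum and positive parts | Sum of two allocations |
| Recursion on the gap | Classical | Classical |

*Table 1: Steps in the two proofs of Proposition 2. The main saving is in the first four rows.*

**The ratio argument is not implicit in the new proof.** Our argument remains valid in cases where relative gains increase. Take $n=2$, $d=1$ and $\alpha_{11}=\alpha_{21}=1/2$. Let $(C_1,C_2)$ equal $(1,0)$ or $(0,1)$ with equal probability. Then $u(\mathbf k)=\mathbb E[U_1(\mathbf k)]$ satisfies
$$u(0,0)=1,\qquad u(1,0)=u(0,1)=\tfrac34,\qquad u(1,1)=\tfrac12.$$
The relative gain $1-u(\mathbf k+\mathbf e_1)/u(\mathbf k)$ rises from $1/4$ at $(0,0)$ to $1/3$ at $(0,1)$. The absolute gain is $1/4$ at both points, consistent with Proposition 3.

## 6 Conclusion and Path Forward

The greedy guarantee for GFP follows from one observation about fixed capacities: enlarging the allocation can neither make a wasted voucher succeed nor make a recruit more valuable. As in the original result, the guarantee concerns the objective of a single round. A natural next question is when it yields a comparable bound on recruitment over all rounds.

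## 7 Ethical Considerations

This paper uses no participant data. Its bounds concern a modeled objective and do not certify that the model is accurate or that the resulting allocations are fair.

## Appendix A: Proofs

### A.1 Proof of Proposition 1

We have $N_m(k_m)=\sum_{\ell=1}^{k_m}\mathbf 1\{C_m\ge\ell\}$, and independence gives $\mathbb E[U_j(\mathbf k)]=\prod_m\tau_{mj}(k_m)$. Equation (2) therefore reads
$$f_s(\mathbf k)=\mathbb E\Bigl[\sum_{m=1}^n N_m(k_m)+\gamma\sum_{j=1}^d w_j\bigl(1-U_j(\mathbf k)\bigr)\Bigr].$$
Fix the capacities and raise $k_i$ by one. If $C_i\le k_i$, the bracket does not change. If $C_i>k_i$, then $N_i$ grows by one and each $U_j$ is multiplied by $\alpha_{ij}$, so the bracket grows by $1+\gamma\sum_j w_j(1-\alpha_{ij})U_j(\mathbf k)$. Taking expectations gives Equation (3). ∎

### A.2 Proof of Proposition 2

**Monotonicity and diminishing returns.** For fixed capacities, $\mathbf 1\{C_i>k_i\}$ and every $U_j(\mathbf k)$ are nonnegative and nonincreasing in $\mathbf k$. Since $\gamma w_j(1-\alpha_{ij})\ge0$, the same holds for the integrand in Equation (3), and hence for $\Delta_i(\mathbf k)$.

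**Approximation factor.** If $s=0$, only $\mathbf 0$ is feasible, so let $s\ge1$. Consider a greedy step from $\mathbf k$ to $\mathbf k^+$, with gain $\delta=\max_i\Delta_i(\mathbf k)$. Add the $s$ vouchers of $\mathbf k^\star$ to $\mathbf k$ one at a time. Each is added to an allocation that is at least $\mathbf k$, so each gains at most $\delta$. Together with monotonicity, this gives
$$f_s(\mathbf k^\star)\le f_s(\mathbf k+\mathbf k^\star)\le f_s(\mathbf k)+s\delta.$$
Since $f_s(\mathbf k^+)=f_s(\mathbf k)+\delta$, we obtain
$$f_s(\mathbf k^\star)-f_s(\mathbf k^+)\le(1-1/s)\bigl(f_s(\mathbf k^\star)-f_s(\mathbf k)\bigr).$$
The initial gap is $f_s(\mathbf k^\star)\ge0$. After $s$ steps the gap is thus at most $(1-1/s)^s f_s(\mathbf k^\star)\le f_s(\mathbf k^\star)/e$. ∎

### A.3 Proof of Proposition 3

Fix $i$. Draw $\mathbf Y_{m\ell}\sim G(\cdot\mid\mathbf x_m)$ for all $m\le n$ and $\ell\ge1$, and one more sample $\mathbf Y\sim G(\cdot\mid\mathbf x_i)$, independently of each other and of the capacities. Realize all next frontiers together as
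$$\mathcal F'(\mathbf k)=\{\mathbf Y_{m\ell}: m\le n,\ \ell\le N_m(k_m)\},$$
so that $\mathcal F'(\mathbf k)$ grows with $\mathbf k$.

Raising $k_i$ by one adds $\mathbf Y_{i,k_i+1}$ if $C_i>k_i$ and changes nothing otherwise. The pair $(C_i,\mathcal F'(\mathbf k))$ depends only on the capacities and on the $\mathbf Y_{m\ell}$ with $\ell\le k_m$. We may therefore replace $\mathbf Y_{i,k_i+1}$ by $\mathbf Y$ under the expectation:
$$f(\mathbf k+\mathbf e_i)-f(\mathbf k)=\mathbb E\Bigl[\mathbf 1\{C_i>k_i\}\Bigl(1+\gamma\bigl[V(\mathcal F'(\mathbf k)+\mathbf Y)-V(\mathcal F'(\mathbf k))\bigr]\Bigr)\Bigr].$$
Both factors are nonnegative and nonincreasing in $\mathbf k$, so $f$ is monotone with diminishing returns. Also $f(\mathbf 0)=0$. The second part of Appendix A.2 uses only these three facts. ∎

### A.4 Meaning of the Objective

For completeness, we recall why Equation (2) is the one-step lookahead value when the summaries are exact. This is Proposition 1 of Kong et al. (2026), and the proofs above do not use it.

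Given the capacities, the recruits are independent, and each recruit of $i$ contributes a factor $e^{-h_j(\mathbf y)}$ with mean $\alpha_{ij}$. Hence the exponential in Equation (1), evaluated at $\mathcal F'(\mathbf k)$, has conditional mean $U_j(\mathbf k)$. Averaging over the independent capacities gives
$$\mathbb E\bigl[V(\mathcal F'(\mathbf k))\bigr]=\sum_{j=1}^d w_j\Bigl(1-\prod_{i=1}^n\tau_{ij}(k_i)\Bigr).\qquad∎$$
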